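# How Many Labels Is Entropy Regularization Worth?

Claude

*Autonomous unpublished manuscript*

Entropy regularization fits a classifier to labeled examples while asking it to be confident on unlabeled ones. We ask how many labels an arbitrarily large unlabeled sample can replace in this way. We answer for two equiprobable Gaussian classes with a common covariance, when the dimension is large and the number $l$ of labels is much larger. However its weight is tuned, entropy regularization does no better than logistic regression with $(2e/\pi)\,l\approx1.73\,l$ labels. The bound holds for all smooth convex decreasing losses and all smooth, rapidly decaying measures of class overlap, and the constant is sharp in this family. It survives weight decay unless the class means are aligned with a principal axis. Whenever the classes are separated by a region of low density, the whole family is beaten by Fisher's discriminant fitted on the labels alone. Penalizing the squared logits removes the bound, and can make an unlabeled example worth more than four labeled ones.

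## 1 Introduction

Grandvalet and Bengio [2006] add to the supervised cost the entropy of the predictions on unlabeled data, with a weight $\lambda$ meant to control the influence of these data. Their first test case is a pair of Gaussian classes. There, the input density determines the Bayes boundary, and labels are only needed to name its two sides [Castelli and Cover, 1995]. One would expect that, given enough unlabeled data, a large $\lambda$ lets the entropy term place the boundary.

We show that no value of $\lambda$ does so. The entropy can be lowered by moving the boundary, but also by magnifying the logits. Only misclassified labeled examples resist this magnification, and at an optimum the two forces are equal. Their equality limits how firmly the entropy term holds the boundary, so the sampling noise of the labeled set is never suppressed. The limit can be computed exactly.

Section 2 derives the bound. Section 3 specializes it to Shannon's entropy and shows how to escape it. Related results are discussed in section 4, and the longer proofs follow the conclusion.

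## 2 Derivation of the Bound

In this section, we first define the criteria and the value of an unlabeled sample. We then write the equation that fixes the scale of the logits, and deduce the bound from it.

### 2.1 Learning Criteria

There are $l$ labeled and $u\ge l$ unlabeled independent examples in $\mathbb R^d$, with labels $y=\pm1$ and logits $t_i=w^\top x_i+b$. We consider the cost

$$F(w,b)=\frac1l\sum_{i\le l}g(y_it_i)+\frac\kappa u\sum_{i>l}h(t_i)+\frac\gamma2\|w\|^2,\qquad \kappa=\frac{\lambda u}{l},\tag{1}$$

where $\kappa,\gamma\ge0$. The notation $u=\infty$ means that the second average is replaced by its expectation. Put $\alpha=-g'$ and $\psi=-h'$. The pair $(g,h)$ is *admissible* if the following conditions hold.

- The loss $g\ge0$ is convex, and $\alpha>0$.
- The overlap measure $h\ge0$ is even and nonincreasing on $[0,\infty)$, with $h(0)>0$. For each $\delta>0$, $h(2t)\le\delta h(t)$ for all large $t$.
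- Both $g''$ and $h''$ are bounded and Lipschitz.

Let $\sigma(t)=1/(1+e^{-t})$. Criterion (9.7) of Grandvalet and Bengio corresponds to the logistic loss, $\alpha(t)=\sigma(-t)$, and to Shannon's entropy, $\psi(t)=t\sigma'(t)$.

Their deterministic annealing EM is covered as well. For $0<\lambda<1$, its fixed points are the stationary points of (1) with $\lambda\psi(t)=\sigma(t/(1-\lambda))-\sigma(t)$. The corresponding $h$ is the Rényi entropy of order $1/(1-\lambda)$, which is also admissible.

### 2.2 What Is an Unlabeled Sample Worth?

The classes are equiprobable, and $x\mid y\sim\mathcal N(y\mu,\Sigma)$. The separation $a=(\mu^\top\Sigma^{-1}\mu)^{1/2}>0$ is fixed, so the Bayes error is $\Phi(-a)$. Limits are taken as

$$d\to\infty,\qquad \epsilon:=\sqrt{d/l}\to0 .$$

Without weight decay, $\Sigma$ is any positive definite matrix. We allow $\gamma>0$ when the model is *oblique*: the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, and the angle between $\mu$ and $\Sigma\mu$ stays away from zero. This convention holds everywhere except in Theorem 6(b), which shows that it cannot be dropped.

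Let the columns of $U$ be an orthonormal basis of the orthogonal complement of $\Sigma^{-1/2}\mu$. We use the coordinates $X=(m,z)$ and $\theta=(c,v)$ defined by

$$m=y\mu^\top\Sigma^{-1}x,\quad z=(y,\ yU^\top\Sigma^{-1/2}x),\quad w=c\,\Sigma^{-1}\mu+\Sigma^{-1/2}Uv',\quad v=(b,v').$$

The signed logit is $s=yt=cm+v^\top z$. Since $h$ is even, these coordinates also apply to unlabeled examples, with their hidden labels. The vector $z$ consists of a random sign and $d-1$ standard normal variables, all independent. It is independent of $m\sim\mathcal N(a^2,a^2)$, whose density is

$$f(m)=f(0)\,e^{m}\,W(m),\qquad W(m)=e^{-m^2/2a^2}.\tag{2}$$

Given $y$, the signed logit is $\mathcal N(\varsigma\rho_y,\varsigma^2)$, where

$$\varsigma^2=a^2c^2+\|v'\|^2,\qquad \varsigma\rho_y=a^2c+yb.\tag{3}$$

The excess error is $\mathcal E(\theta)=\frac12\Phi(-\rho_{+})+\frac12\Phi(-\rho_{-})-\Phi(-a)$. It is a continuous function of the direction of $(c,b,\|v'\|)$, and it vanishes only at $(1,0,0)$. Hence $\mathcal E\to0$ exactly when, eventually, $c>0$ and $r:=\|v\|/c\to0$. A Taylor expansion then gives $\mathcal E\sim f(0)r^2/2$.

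Two constants will appear throughout:

$$J=\mathbf E\,\operatorname{sech}^2m,\qquad Q=\mathbf E\,(1-m)_+^2 .$$

Logistic regression has $r^2\sim d/(Jl)$, as we check in section 6.1. Following Efron [1975], we define the efficiency of a classifier by

$$\operatorname{eff}(\theta)=\frac{f(0)\,d}{2Jl\,\mathcal E(\theta)},\qquad\text{so that}\quad \operatorname{eff}(\theta)\sim\frac{\epsilon^2}{Jr^2}\ \text{ when }\mathcal E\to0.\tag{4}$$

Logistic regression needs about $\operatorname{eff}(\theta)\cdot l$ labels to match $\theta$.

### 2.3 The Balance Equation

On the Bayes ray $v=0$, without weight decay, the expected cost is stationary when

$$\mathbf E[m\,\alpha(cm)]+\kappa\,\mathbf E[m\,\psi(cm)]=0.\tag{5}$$

We call $(c,\kappa)$ *balanced* if $c>0$ and (5) holds. With $\tau=u/l$, the curvature of the cost in $v$ and the normalized variance of its gradient are

$$A=\mathbf E[(g''+\kappa h'')(cm)],\qquad V=\mathbf E\,\alpha(cm)^2+\frac{\kappa^2}{\tau}\,\mathbf E\,\psi(cm)^2 .$$

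Section 6 shows that the efficiency is governed by

$$R(c,\kappa,\tau)=\frac{(cA)^2}{JV}.\tag{6}$$

For $\tau=\infty$, this seems to grow like $\kappa^2$. The balance equation prevents it.

**Lemma 1** *If $(g,h)$ is admissible and $(c,\kappa)$ is balanced, then*

$$0<cA=\mathbf E[(\alpha+\kappa\psi)(cm)]\le\mathbf E[(1-m)\,\alpha(cm)],\qquad\text{and}\qquad R(c,\kappa,\tau)\le Q/J .$$

*Proof.* Since $f'=(1-m/a^2)f$, integration by parts gives

$$cA=\mathbf E[(1-m/a^2)(\alpha+\kappa\psi)(cm)].$$

The term in $m/a^2$ vanishes by (5). The function $\psi$ is odd and nonnegative on $[0,\infty)$, so (2) yields

$$0\le\mathbf E\,\psi(cm)=\mathbf E[\psi(cm)\tanh m]\le\mathbf E[m\,\psi(cm)].\tag{7}$$

Using (5) again, $\kappa\,\mathbf E\,\psi(cm)\le-\mathbf E[m\,\alpha(cm)]$, which proves the first claim. As $\alpha>0$, we may replace $1-m$ by its positive part. The Cauchy–Schwarz inequality then gives $(cA)^2\le Q\,\mathbf E\,\alpha(cm)^2\le QV$. ∎

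### 2.4 The Ceiling

**Theorem 2** *Fix an admissible pair, $\delta>0$ and $K<\infty$. With probability tending to one,*

$$\operatorname{eff}(\theta)\le Q/J+\delta$$

*holds simultaneously for all allowed $\gamma$ and for*

*(a) every global minimizer of $F$, for every $\kappa\ge0$;*

*(b) every stationary point of $F$, for every $\kappa\le K$.*

*(c) If $g$ is the logistic loss and $u=\infty$, the same holds for every stationary point and every $\kappa\ge0$.*

*The ratio $Q/J$ increases with $a$, from $1$ to $2e/\pi$.*

Since the statement is simultaneous, it covers hyperparameters chosen by cross-validation, or even on the test set. At Bayes errors of 16%, 6.7% and 2.3%, the ceiling $Q/J$ is about 1.11, 1.23 and 1.33. It cannot be lowered.

**Theorem 3** *For every $a$ and $\delta>0$, there are an admissible pair and a weight $\kappa$ with the following property. If $\gamma=0$ and $u/l\to\infty$, then, with probability tending to one, $F$ has a strict local minimizer with $\operatorname{eff}\ge Q/J-\delta$. If $a$ is large enough, this point is the global minimizer.*

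The extremal criterion combines a smoothed squared hinge loss with a very narrow overlap measure.

The input density has a valley between the classes exactly when $a>1$. This is the situation for which low density separation is intended.

**Corollary 4** *Least squares regression on the labeled examples, which yields Fisher's discriminant direction, has limiting efficiency $1/((1+a^2)J)$. For every $a>1$, this is strictly larger than $Q/J$.*

## 3 Shannon Entropy

In this section, $g$ is the logistic loss and $h$ is Shannon's entropy.

### 3.1 Tuned and Fixed Weights

**Proposition 5** *(a) In Theorem 2(a) and (b), $Q/J$ can be replaced by a number which, as $a\to\infty$, tends to*

$$\sup_{0<p\le\pi/2}\ \frac{p}{(\pi-p)\sin p}\left(\frac{p-\sin p\cos p}{p(1+\cos^2p)-2\sin p\cos p}\right)^2.\tag{8}$$

*For large $a$ and $u/l\to\infty$, strict local minimizers approach this value.*

*(b) Fix $a$ and $\lambda>0$. There is a constant $C$ such that, if $u/l\to\tau<\infty$, then with probability tending to one all stationary points have $\operatorname{eff}\le C/\sqrt\tau$.*

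Numerically, (8) is about 1.33. It is reached near $p=\pi/c$ with $c=11$, whereas the true logit has $c=2$. For well separated classes, an unlimited unlabeled sample is thus worth a third of the labeled one. If $\lambda$ is not reduced as unlabeled data accumulate, part (b) shows that they eventually do unbounded harm to the efficiency.

### 3.2 Lifting the Ceiling

The ceiling disappears when something other than the labels holds the scale, provided that it does not tilt the boundary.

**Theorem 6** *Fix $\lambda>0$ and let $u/l\to\infty$.*

*(a) Take $\gamma=0$ and replace $h(t)$ by $h(t)+\nu t^2/2$, where $0<\nu<1/4$. Put $\psi_\nu(t)=\psi(t)-\nu t$, and let $c_\nu>0$ solve $\mathbf E[m^2\sigma'(c_\nu m)]=\nu\,\mathbf E\,m^2$. For every $a$ and $\Sigma$, with probability tending to one, $F$ has a strict local minimizer $\theta\to(c_\nu,0)$, and*

$$\frac lu\operatorname{eff}(\theta)\to\frac{(\mathbf E\,\psi_\nu(c_\nu m))^2}{J\,\mathbf E\,\psi_\nu(c_\nu m)^2}>0\quad\text{in probability}.$$

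*If $\nu$ is chosen so that $c_\nu=2$, this limit tends to $8/(\pi^2-8)\approx4.28$ as $a\to\infty$.*

*(b) If $\Sigma=I$ and $a$ is large, the unmodified criterion with a suitable weight decay has a strict local minimizer whose efficiency tends to infinity in probability.*

Grandvalet and Bengio use logistic regression with all labels revealed as their ideal reference. Its efficiency is asymptotic to $u/l$. For well separated classes, the criterion of part (a) beats it by a factor of more than four, while seeing a vanishing fraction of the labels.

Their experiments use $\Sigma=I$, tuned weight decay and $l\le4d$. The gains they report are therefore compatible with Theorem 2.

## 4 Related Results

### 4.1 Relative Efficiency

Our measure of performance comes from Efron [1975], who obtained the efficiency of Fisher's rule quoted in Corollary 4. O'Neill [1978] extended the analysis to generative learning from unlabeled data. Lee and Wang [2015] extended it to supervised margin losses. Optimizing over losses by the Cauchy–Schwarz inequality is classical in M-estimation, and Mai and Liao [2019] show that the square loss is optimal for supervised Gaussian classification. The new step here is the elimination of both $\kappa$ and $h$ through (5) and (7).

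### 4.2 Self-Training

The strongest positive guarantee that we know of in a comparable model is due to Frei et al. [2022]. They show that $O(d)$ labels suffice for self-training to approach the Bayes error, with isotropic classes and normalized weights. Chen et al. [2020] also constrain the norm. Takahashi [2022], using the replica method, and Feofanov et al. [2023], for a quadratic criterion, compute errors in high dimension.

Closest to our mechanism, Oymak and Gulcu [2020] observe that a pseudo-label loss can be lowered by mere rescaling, and that ridge penalties steer self-training toward principal directions. They also see self-training outperform a supervised reference in simulations. Theorem 2 determines the statistical cost of rescaling when the labeled term keeps the scale finite. It also shows that weight decay does not remove this cost in oblique models.

The collapse to a single class, used in the proof of Theorem 2(a), is the known reason for balancing constraints [Chapelle and Zien, 2005]. The remedy in Theorem 6 also has precedents: Pezeshki et al. [2021] penalize squared logits, and Wang et al. [2020] cluster anisotropic mixtures with a double-well loss. Our contribution there is the efficiency.

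### 4.3 Impossibility Results

Zhang and Oles [2000] argue that unlabeled data carry no Fisher information in a purely discriminative model. Krijthe and Loog [2018] prove that, for convex decreasing losses, no semi-supervised method can guarantee a better surrogate loss under every labeling. Neither result limits the gain on a favorable distribution. Ţifrea et al. [2023] give minimax bounds for Gaussian mixtures, which apply to all methods and allow the excess error to become negligible as $u$ grows. Theorem 2 concerns information that is present in the data and that the criterion fails to use. We know of no earlier bound of this kind.

## 5 Conclusion

In entropy regularization, the influence of unlabeled data on the boundary is tied to the force they exert on the scale of the logits. When the labels must balance this force, the gain over logistic regression is at most $2e/\pi$, whatever the weight and the measure of overlap. A penalty on the logits restores an excess error of order $d/u$.

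These results concern smooth costs, balanced Gaussian classes and $l\gg d$. They do not cover separable labeled samples. Nor do they cover non-global stationary points when $u$ is finite and $\kappa\to\infty$. Whether the same constant holds for nonseparable samples with $l$ proportional to $d$ is left open.

## 6 Proofs

### 6.1 Expansion of the Cost

Let $q$ have a bounded Lipschitz derivative. For either sample, of size $n\in\{l,u\}$, put

$$G_q(\theta)=\frac1n\sum_iq(\theta^\top X_i)X_i,\qquad S_q(c)=\frac1{\sqrt{nd}}\sum_iq(cm_i)z_i .$$

**Lemma 7** *Fix $C$ and a deterministic sequence $\eta\to0$. The following limits hold in probability, uniformly over $0\le c\le C$ and $\|v\|\le\eta$.*

*(i) $\nabla G_q(\theta)-\operatorname{diag}\big(\mathbf E[m^2q'(cm)],\ \mathbf E[q'(cm)]I_d\big)\to0$ in operator norm.*

*(ii) $\frac1n\sum_i m_iq(cm_i)\to\mathbf E[mq(cm)]$ and $\|S_q(c)\|^2\to\mathbf E\,q(cm)^2$. The inner product of $S_q(c)$ with a deterministic unit vector, or with a vector $S_{\tilde q}(c)$ built on the other sample, tends to zero.*

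*Proof.* (i) The vector $X$ is sub-Gaussian, with a constant depending only on $a$. At a fixed point $(c,0)$, Bernstein's inequality on a $1/4$-net of the sphere gives an error $O_P(\sqrt{d/n})$.

For uniformity, we use the following standard bound [Vershynin, 2012, Theorem 5.39]. For a fixed set $I$ of $k$ indices, $\|\sum_{i\in I}X_iX_i^\top\|\le C_0(k+d+t)$ with probability at least $1-2e^{-t}$. By a union bound, for any given $k$ and with probability tending to one,

$$\max_{|I|\le k}\Big\|\sum_{i\in I}X_iX_i^\top\Big\|\le2C_0\big(k\ln(en/k)+d\big).\tag{9}$$

Let $\|\theta-\tilde\theta\|\le\delta$. By (9) with $k=n$, only $O(\delta n)$ indices have $|(\theta-\tilde\theta)^\top X_i|>\sqrt\delta$. Since $q'$ is bounded, (9) shows that they contribute $O(\delta\ln(1/\delta))+o(1)$ to $\nabla G_q(\theta)-\nabla G_q(\tilde\theta)$. Since $q'$ is Lipschitz, the other indices contribute $O(\sqrt\delta)$. A finite grid in $c$ completes the argument.

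(ii) Fix $c$. The first limit is the law of large numbers. Given the $m_i$, the last $d-1$ coordinates of $S_q(c)$ are independent centered normal variables of variance $\sum_iq(cm_i)^2/(nd)$. Moreover, the component of $S_q(c)$ along any independent unit vector has second moment $O(1/d)$. This gives the other limits at fixed $c$.

They are uniform by equicontinuity. Indeed, the first average is $O_P(1)$-Lipschitz in $c$. Also $\mathbf E\int_0^C\|\partial_cS_q\|^2dc=O(1)$, so that $S_q$ is Hölder of order $1/2$ with constant $O_P(1)$. ∎

Let $F_0$ be the cost without weight decay. For bounded $\kappa$, on the region of Lemma 7, we obtain

$$\partial_cF_0=-\mathbf E[m(\alpha+\kappa\psi)(cm)]+o(1),\qquad \nabla_vF_0=Av-\epsilon S+o(\|v\|).\tag{10}$$

Here $S=S_\alpha(c)+\kappa\tau^{-1/2}S_\psi(c)$, the two terms being built on the labeled and unlabeled samples respectively, and $\|S\|^2=V+o(1)$.

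**Lemma 8** *Let $g''$ and $h''$ be bounded and Lipschitz, $\gamma=0$, and $u/l\to\tau\in[1,\infty]$. Suppose that $(c,\kappa)$ is balanced, with $A>0$ and $A_0:=\mathbf E[m^2(g''+\kappa h'')(cm)]>0$. If $\eta\to0$ slowly enough, then with probability tending to one, $F$ has exactly one stationary point within distance $\eta$ of $(c,0)$. It is a strict local minimizer, and its efficiency tends to $R(c,\kappa,\tau)$.*

*Proof.* By (10), $\|\nabla F(c,0)\|=o_P(\eta)$ when $\eta$ decreases slowly. By Lemma 7(i), $F$ is strongly convex on the ball, with a modulus bounded away from zero. Its minimizer on the ball is therefore interior. At this point, (10) gives $A\|v\|\sim\epsilon\sqrt V$, and (4) concludes. ∎

For logistic regression, (2) shows that $(c,\kappa)=(2,0)$ is balanced, with $cA=\mathbf E\,\sigma(-2m)=J/2$ and $V=J/4$. Hence $R=1$, which justifies the normalization (4).

### 6.2 Proof of Theorem 2

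The limits in probability used below hold, with deterministic error bounds, on events whose probability tends to one. If the theorem failed, there would be a sequence of samples in these events, with points violating the bound. We may thus argue on a deterministic sequence with efficiency bounded away from zero, and pass to subsequences. By (4), such a sequence has $c>0$ and $r=O(\epsilon)$.

By (9) and Chebyshev's inequality, all but a fraction $O(r)$ of either sample satisfies

$$|s_i-cm_i|\le c\sqrt r.\tag{11}$$

In particular, a fraction at least $p_0=\frac12\mathbf P(m\le-2)$ of the labeled examples has $s_i\le-c$.

**Part (b).** We first bound $c$. Convexity gives $s\,\alpha(s)\le g(0)$ for all $s$. The decay assumption gives $h(t)=O(t^{-2})$, and a nonnegative function satisfies $h'^2\le2\|h''\|_\infty h$. Hence $t\psi(t)$ is bounded. The equation $\theta^\top\nabla F=0$ now implies

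$$p_0\,c\,\alpha(0)\le g(0)+K\sup_t t\psi(t).$$

So $c$ is bounded by a deterministic constant, and (10) applies.

In an oblique model, the weight decay adds $O(\gamma c)$ to $\partial_cF_0$ and $\gamma c(\omega+o(1))$ to $\nabla_vF_0$, where $\omega=(0,U^\top\Sigma^{-3/2}\mu)$. The norm

$$\|\omega\|=\min_t\|\Sigma^{-3/2}(\mu-t\Sigma\mu)\|$$

is bounded away from zero. Since $\nabla_vF_0=O(\epsilon)$, stationarity forces $\gamma c=O(\epsilon)$.

Pass to a subsequence along which $(c,\kappa,\tau)$ converges, allowing $\tau\to\infty$. The limit satisfies (5). It has $c>0$, because the left side of (5) equals $\alpha(0)a^2$ at $c=0$.

Now project the equation $\nabla_vF=0$ orthogonally to $\omega$; no projection is needed when $\gamma=0$. By Lemma 7(ii), this changes $\|S\|$ by $o(1)$. We obtain $|A|\,\|v\|\ge\epsilon(\sqrt V-o(1))$. Therefore

$$\limsup\operatorname{eff}(\theta)\le R(c,\kappa,\tau)\quad\text{at the balanced limit }(c,\kappa,\tau).\tag{12}$$

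Lemma 1 completes the proof of (b).

**Part (a).** It suffices to show that $\kappa$ is eventually bounded by a deterministic constant. Put $k=4/p_0$ and $p_1=\frac12\mathbf P(|m|\le1/(4k))$. Choose $B_0>0$ such that

$$g(-B)\ge2g(0)\quad\text{and}\quad 3h(B)\le p_1h(B/2)\qquad\text{for all }B\ge B_0 .$$

Let $B$ be the smallest number in $[B_0,\infty)$ with $\kappa h(B)\le g(-B)$. Comparison with the constant rule $w=0$, $b=B$ shows that a global minimizer has $F\le2g(-B)$.

Convexity gives $g(-kB)\ge k\,g(-B)/2$. Since $F\ge p_0\,g(-c)$, it follows that $c\le kB$. By (11), a fraction at least $p_1$ of the unlabeled examples then has $|s_i|\le B/2$. Thus $F\ge\kappa p_1h(B/2)\ge3\kappa h(B)$.

If $B>B_0$, then $\kappa h(B)=g(-B)$, a contradiction. Hence $B=B_0$ and $c\le kB_0$. By (11) again, a fixed positive fraction of the unlabeled examples has $h(s_i)\ge h(0)/2$. The inequality $F\le2g(-B_0)$ now bounds $\kappa$.

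**Part (c).** Here $c$ may be unbounded. Put $\bar v=v/c$ and $D=\mathbf E[(1-m/a^2)\alpha(cm)]$. We claim that, uniformly over all $c>0$ and $\|\bar v\|=O(\epsilon)$, Lemma 7(ii) holds for $S_\alpha$, and

$$\frac1l\sum_i\frac{s_i}{c}\alpha(s_i)=\mathbf E[m\alpha(cm)]+o(1),\qquad \frac1l\sum_i\alpha(s_i)z_i=\epsilon S_\alpha(c)-D\bar v+o(\epsilon).\tag{13}$$

Lemma 7 covers $c\le1$, so let $T=1/c\in(0,1]$. The function $x\,\alpha(x/T)$ is Lipschitz in $(x,T)$, and the first relation follows from the law of large numbers on a grid. Next,

$$\mathbf E\|\partial_TS_\alpha\|^2=c^4\,\mathbf E[m^2\sigma'(cm)^2]=O(1/T).$$

Hence $\int_0^1\|\partial_TS_\alpha\|^{3/2}dT=O_P(1)$, and $S_\alpha$ is Hölder of order $1/3$ in $T$ with constant $O_P(1)$. This extends Lemma 7(ii).

For the second relation we use convexity, in the manner of Pollard [1991]. Let

$$L(\bar v)=\frac Tl\sum_ig\Big(\frac{m_i+\bar v^\top z_i}{T}\Big),\qquad \Delta=L(\bar v)-L(0)+\epsilon S_\alpha^\top\bar v .$$

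Then $\Delta=\frac\epsilon l\sum_iY_i$, with independent terms $0\le Y_i\le|\bar v^\top z_i|/\epsilon$. The function $x\mapsto T\,\mathbf E\,g((m+x)/T)$ has second derivative $D$ at zero, and its third derivative is bounded by $\int|f''|$. Therefore $\mathbf E\Delta=\frac12D\|\bar v\|^2+O(\epsilon^3)$.

It follows that $\mathbf EY_i=O(\epsilon)$ and, by Cauchy–Schwarz, $\mathbf E[Y_i^2e^{Y_i}]=O(\epsilon^{1/2})$. Chernoff's bound gives, for some $c_1>0$,

$$\mathbf P\big(|\Delta-\mathbf E\Delta|>\delta\epsilon^2\big)\le2\exp\big(-c_1\delta^2d\,\epsilon^{-1/2}\big).$$

An $\epsilon^3$-net in $(T,\bar v)$ has $\exp(O(d\ln(1/\epsilon)))$ points, so a union bound applies. Moreover, $L$ is $O_P(1)$-Lipschitz in $(T,\bar v)$, $S_\alpha$ is Hölder, and $D$ is uniformly continuous in $T$. Thus $\Delta=\frac12D\|\bar v\|^2+o(\epsilon^2)$ uniformly, on a ball twice as large as needed.

If a convex function is within $\delta\epsilon^2$ of a quadratic of bounded curvature, difference quotients of step $\sqrt\delta\,\epsilon$ show that their gradients differ by $O(\sqrt\delta\,\epsilon)$. This proves (13).

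We turn to the unlabeled term. Its gradient in $v'$ is $\kappa v'\,\mathbf E\,h''(s)$, by Gaussian integration by parts. From (3),

$$\varsigma^2\,\mathbf E[h''(s)\mid y]=\mathbf E\big[\psi(s)\big(\varsigma\rho_y\tanh(\rho_ys/\varsigma)-s\big)\,\big|\,y\big].$$

This lies between $-1$ and $\rho_y^2-1$ times $\mathbf E[s\psi(s)\mid y]$. Since $\rho_y\to a$ and $\varsigma/c\to a$, the gradient equals $\Lambda(\beta-a^{-2})\,v'/c$, where

$$\Lambda=\kappa\,\mathbf E[s\psi(s)]/c\ge0,\qquad -o(1)\le\beta\le1+o(1).$$

By (13), the equation $\theta^\top\nabla F=0$ reads $\Lambda=-\mathbf E[m\alpha(cm)]+o(1)+O(\gamma c)$. The equation $\nabla_{v'}F=0$ then gives $\gamma c=O(\epsilon(1+\gamma c))$, so that $\gamma c=O(\epsilon)$. In this last equation, the coefficient of $v'/c$ is

$$D+\Lambda(\beta-a^{-2})=\mathbf E\,\alpha(cm)+\beta\Lambda+o(1).$$

Up to $o(1)$, it lies between $0$ and $\mathbf E[(1-m)\alpha(cm)]\le(Q\,\mathbf E\,\alpha(cm)^2)^{1/2}$. Projecting as in part (b) gives $r\sqrt Q\ge\epsilon(1-o(1))$, which is the claim.

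**The constant.** Fold the integrals defining $Q$ and $J$ onto $m>0$, using (2). Then $Q/J$ is the mean, under the density proportional to $W(m)\operatorname{sech}m$ on $(0,\infty)$, of

$$\chi(m)=\tfrac12\cosh m\,\big[(1-m)_+^2e^m+(1+m)^2e^{-m}\big]=\begin{cases}1+(m\cosh m-\sinh m)^2,&m\le1,\\[2pt] \tfrac14(1+m)^2(1+e^{-2m}),&m\ge1.\end{cases}$$

The function $\chi$ is increasing, and the densities have a monotone likelihood ratio in $a$. So $Q/J$ increases with $a$. It tends to $\chi(0)=1$ as $a\to0$. As $a\to\infty$, it tends to

$$\frac{\int_{-\infty}^1(1-m)^2e^m\,dm}{\int_{-\infty}^\infty\operatorname{sech}m\,dm}=\frac{2e}{\pi}.\qquad∎$$

### 6.3 Proof of Theorem 3

For small $\zeta>0$, take the admissible pair defined by

$$\alpha(t)=\zeta\ln\big(1+e^{(1-t)/\zeta}\big),\qquad g(t)=\int_t^\infty\alpha,\qquad h(t)=(1-t^2/\zeta^2)_+^3 .$$

As $\zeta\to0$, $\alpha(t)$ decreases to $(1-t)_+$. For $m>0$, the inequality $\tanh m<m$ gives $(1-m)_+e^m<(1+m)e^{-m}$. Hence $\mathbf E[m(1-m)_+]<0$. So the weight $\kappa=-\mathbf E[m\alpha(m)]/\mathbf E[m\psi(m)]$ is positive for small $\zeta$, and $(1,\kappa)$ is balanced.

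The function $H(c)=\mathbf E\,h(cm)$ is a smooth function of $\zeta/c$ that vanishes at zero, with slope $I=f(0)\int(1-t^2)_+^3dt$. Thus, uniformly for $c$ bounded away from zero,

$$H\sim I\zeta/c,\qquad H'\sim-I\zeta/c^2,\qquad H''\sim2I\zeta/c^3.\tag{14}$$

In particular $A_0>0$, and Lemma 8 applies. As $\psi$ is supported in $[-\zeta,\zeta]$, the last two members of (7) have a ratio tending to one. Therefore $A\to Q$ and $\mathbf E\,\alpha(m)^2\to Q$, so $R(1,\kappa,\infty)\to Q/J$. This proves the first claim.

Let $\bar F=\mathbf EF$. By (14), $\bar F(1,0)\to Q/2-\mathbf E[m(1-m)_+]\le3Q/2$. Take $a$ so large that $3Q/2<1/200$, and then $\zeta\le1/4$ small.

If $\bar F(\theta)\le1/200$, each class has expected loss at most $1/100$. Since $g(t)\ge\frac12(1-t)_+^2$, Jensen's inequality gives $a^2c\pm b\ge1/2$, whence $c\ge1/(2a^2)$. Since $g\ge1/2$ on the negative axis, we also have $\rho_y\ge2$.

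For fixed $\varsigma$ and a standard normal $Z$, consider

$$\Gamma(\rho)=\mathbf E\,(g+\kappa h)(\varsigma(\rho+Z)),\qquad \rho\ge\max\big(2,\,1/(2\varsigma)\big).$$

Its overlap part is $\kappa\int h(\varsigma t)\,\Phi'(\rho-t)\,dt$. On the support of the integrand, $|t|\le\rho/2$, so $\rho-t\ge1$, where $\Phi'$ is decreasing and convex. Thus $\Gamma$ is strictly decreasing and strictly convex.

By (3), $(\rho_++\rho_-)/2\le a$. Hence $\bar F(\theta)\ge\Gamma(a)=\bar F(\varsigma/a,0)$, with equality only if $v=0$. By (14), $\bar F(c,0)$ is strictly convex for $c\ge1/(2a^2)$. So $(1,0)$ is the unique minimizer of $\bar F$, which is a continuous function of $(c,b,\|v'\|)$ alone.

On a fixed ball, $F$ is $O_P(1)$-Lipschitz and has sub-exponential summands. Bernstein's inequality on a net of size $e^{O(d)}$ gives $F-\bar F\to0$ uniformly on the ball. The labeled term is convex, and its expectation tends to infinity with $\|\theta\|$, uniformly in $d$. Its values on a large fixed sphere therefore exclude minimizers outside that sphere. The global minimizers of $F$ thus converge to $(1,0)$, and they coincide with the point of Lemma 8. ∎

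### 6.4 Proof of Corollary 4

Apply Lemma 8 with $\alpha(t)=1-t$ and $\kappa=0$. We find $c=V=1/(1+a^2)$ and $A=1$, which gives the stated efficiency.

It remains to show that $(1+a^2)Q<1$ for $a>1$. Write $Q=a^2M(a-1/a)$, where $M(t)=\mathbf E(Z-t)_+^2$. The function $M$ is log-concave, as a convolution of log-concave functions. Since $M(0)=1/2$ and $M'(0)=-2/\sqrt{2\pi}$, we have $M(t)\le\frac12e^{-4t/\sqrt{2\pi}}$. With $a=e^t$, $t>0$, and $8/\sqrt{2\pi}>3.19$,

$$\ln\big((1+a^2)Q\big)\le3t+\ln\cosh t-3.19\sinh t\le-t\big(0.19-t/2+t^2/2\big)<0.\qquad∎$$

### 6.5 Proof of Proposition 5

The function $-\mathbf E[m\sigma(-cm)]$ increases with $c$ and vanishes at $c=2$. The balanced pairs are therefore given by $c\ge2$ and $\kappa(c)=-\mathbf E[m\alpha(cm)]/\mathbf E[m\psi(cm)]$.

(a) By (12), the efficiency is bounded by $\sup_{c\ge2}R(c,\kappa(c),\infty)$. In (6), we have $cA=\mathbf E\,\alpha(cm)-\beta\,\mathbf E[m\alpha(cm)]$, where

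$$\beta=\frac{\mathbf E\,\psi(cm)}{\mathbf E[m\psi(cm)]}=\frac{\int\psi(t)\,c\sinh(t/c)\,W(t/c)\,dt}{\int t\psi(t)\cosh(t/c)\,W(t/c)\,dt}.$$

The factor $f(0)$ cancels in $R$. For $c\ge2$, we have $\alpha(cm)e^m\le e^{-|m|}$, and both integrands in $\beta$ are dominated by $t^2\sigma'(t)\cosh(t/2)$. The denominators stay away from zero. As $a\to\infty$, we may thus replace $W$ by $1$, uniformly in $c$, and $J/f(0)$ by $\pi$.

Put $p=\pi/c$ and $N(p)=p/\sin p$. The formula $\int\sigma(-t)e^{kt}dt=\pi/\sin\pi k$, valid for $0<k<1$, yields

$$\int\alpha(cm)e^m\,dm=N,\quad\int m\alpha(cm)e^m\,dm=-pN\cot p,\quad\int\alpha(cm)^2e^m\,dm=\Big(1-\frac p\pi\Big)N,$$

and $\beta=N'/(pN'')$. The limit of $R$ is $\frac{N}{\pi-p}\big(1+\frac{N'}{N''}\cot p\big)^2$, which simplifies to the expression in (8).

For fixed $c$, the ratio $\mathbf E[m^2h''(cm)]/f(0)$ tends to $\partial_c^2\int h(t)\,c^{-1}\cosh(t/c)\,dt$, which is positive. So Lemma 8 applies for large $a$, and the supremum is approached.

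(b) Here $\kappa\to\lambda\tau$. For fixed $a$ and $c\ge2$, the substitution $t=cm$ shows that $\mathbf E[m\psi(cm)]\asymp c^{-2}$ and $\mathbf E\,\psi(cm)^2\asymp c^{-1}$. For $c\ge3$, $-\mathbf E[m\alpha(cm)]$ is bounded away from zero, so (5) forces $c=O(\sqrt\tau)$. Then $V\ge\lambda^2\tau\,\mathbf E\,\psi(cm)^2$ is at least a constant times $\sqrt\tau$. Lemma 1 gives $(cA)^2\le Q$, and (12) concludes. ∎

### 6.6 Proof of Theorem 6

Since $\kappa\to\infty$, we apply the argument of Lemma 8 to $F/\kappa$. The labeled term contributes $o_P(1)$ to its gradient and Hessian. At $v=0$, it contributes $O_P(\epsilon/\kappa)=o_P(\sqrt{d/u})$ to the gradient in $v$. It is therefore negligible.

(a) The function $\mathbf E[m^2\sigma'(cm)]$ decreases from $\frac14\mathbf E\,m^2$ to $0$. So $c=c_\nu$ is well defined, and $\mathbf E[m\psi_\nu(cm)]=0$. The limiting curvature in $c$ is $-c\,\mathbf E[m^3\sigma''(cm)]>0$. As in Lemma 1, the curvature $A$ in $v$ satisfies

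$$cA=\mathbf E\,\psi_\nu(cm)=c\,\mathbf E\Big[m^2\big(\sigma'(cm)-\nu\big)\frac{\tanh m}{m}\Big].$$

Under the law proportional to $m^2f(m)$, the right side is a positive multiple of the covariance of two strictly decreasing functions of $|m|$. It is thus positive. A strict local minimizer therefore exists, and $A^2\|v\|^2\sim(d/u)\,\mathbf E\,\psi_\nu(cm)^2$. With (4), this gives the stated limit.

When $c_\nu=2$, we have $\nu=O(f(0)/a^4)$ and $\psi(2m)=\frac m2\operatorname{sech}^2m$. As $a\to\infty$, the term $\nu t$ is negligible in both moments, so

$$\frac{\mathbf E\,\psi_\nu(2m)}{f(0)}\to\frac12\int m\operatorname{sech}m\tanh m\,dm=\frac\pi2,$$

$$\frac{\mathbf E\,\psi_\nu(2m)^2}{f(0)}\to\frac14\int m^2\operatorname{sech}^3m\,dm=\frac{\pi^3-8\pi}{32}.$$

The last integral follows from $\operatorname{sech}''=\operatorname{sech}-2\operatorname{sech}^3$ and $\int m^2\operatorname{sech}m\,dm=\pi^3/4$. Since $J/f(0)\to\pi$, the limit is $8/(\pi^2-8)$.

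(b) Now $\|w\|^2=a^2c^2+\|v'\|^2$. Take $\gamma=\kappa\,\mathbf E[m^2\sigma'(2m)]/a^2$. The limiting gradient of $F/\kappa$ vanishes at $(2,0)$, and the curvature in $c$ is $-2\,\mathbf E[m^3\sigma''(2m)]>0$. The curvatures in $v$ are at least

$$\mathbf E\,h''(2m)=\tfrac12\mathbf E[(1-m/a^2)\psi(2m)]=f(0)\big(\pi/4+o(1)\big)\qquad(a\to\infty),$$

which is positive for large $a$. There is thus a strict local minimizer with $\|v\|=O_P(\sqrt{d/u})$, and its efficiency tends to infinity. ∎
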